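# The Entropy Cost of Coherent Scrambling at Large $N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a thermal quantum system can satisfy the coherent scrambling criterion $C\le K|D|^2$ of Vijay and Vishwanath. Here $C$ is the unregularized out-of-time-ordered commutator, and $D$ is the commutator–anticommutator correlation function. We work in large-$N$ limits in which time-ordered four-point functions factorize and one of two bounded probes deposits a finite mean energy $\Sigma/\beta$. If $|D|$ grows at a fixed rate $0<\lambda_L<2\pi/\beta$, the criterion can hold for at most $(2K+o(1))\Sigma$ e-foldings as $\Sigma\to\infty$. We construct Hamiltonians that attain this bound, including its constant. We also prove a converse to the chaos bound that assumes no exponential ansatz: if the criterion holds at all early times, and $C\not\equiv0$ vanishes faster than $t^{-2}$ in the far past, then $|D|$ grows at exactly the rate $2\pi/\beta$. Along the way, we show that the out-of-time-ordered correlation functions of these limits form a dense subset of the analytic functions bounded by one on a strip of height $\beta/2$. Our examples consist of free fermions controlled by a qubit, and the energy deposited by their second probe diverges in the limit.

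---

The scrambling of quantum information in a black hole can be described as a scattering process near the horizon [1]. At leading order this process is elastic. It is natural to ask which other many-body systems can scramble elastically, and for how long.

The question can be posed using two out-of-time-ordered correlation functions [2] of Hermitian operators $W$ and $V(t)=e^{-iHt}Ve^{iHt}$:

$$
C_\beta(t)=\tfrac12\big\langle|[V(t),W]|^2\big\rangle,\qquad
D_\beta(t)=\tfrac12\big\langle[V(t),W]\{V(t),W\}\big\rangle . \tag{1}
$$

The brackets denote a thermal average at inverse temperature $\beta$. The first quantity plays the role of a scattering probability, and the second that of a phase shift. Building on Kitaev and Suh [3], Vijay and Vishwanath [4] called scrambling *coherent* when the probability is of the order of the squared phase. For normalized operators, we write their criterion as

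$$
C_\beta(t)\le K\,|D_\beta(t)|^2 , \tag{2}
$$

with a constant $K>1/2$. They defined the *coherent scrambling time* $t_c$ as the time over which it holds, and found $t_c\sim1/J$ for a random Hamiltonian of bandwidth $\sim J$ at low temperature.

A link between coherence and saturation of the chaos bound $\lambda_L\le2\pi/\beta$ [5] is known within the single-mode ansatz of Refs. [3, 6]. There the leading term of the commutator is proportional to $\cos(\lambda_L\beta/4)$. Blake and Liu [7] derived the vanishing of this term in an effective theory of maximal chaos. These arguments take the form of the correlation function, or of the effective theory, as an input. We will see that without such an input, a system with any submaximal exponent can remain coherent for arbitrarily many e-foldings, at a price that we compute.

We consider large-$N$ limits with bounded probes and factorizing time-ordered four-point functions, in which

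$$
\Sigma=\beta\,\langle V[H,V]\rangle \tag{3}
$$

stays finite. If $V$ is unitary, $\Sigma$ is the entropy produced when the energy deposited by $V$ is dissipated. We assume nothing about locality.

We first determine which correlation functions can occur. The unregularized function $\langle V(t)WV(t)W\rangle$ extends analytically to the strip $0<\operatorname{Im}t<\beta/2$, where it is bounded by one. Conversely, every such function that is continuous up to the edges can be approximated using finite Hamiltonians, with $V$ and $W$ Pauli operators on two different qubits.

We then prove a lower bound on chaos. Suppose that (2) holds at all times sufficiently far before the scrambling time. Then a nonzero commutator either switches on no faster than an inverse square of time, in an integrated sense, or the system is maximally chaotic.

We conclude with the optimal coherent scrambling time. If $|D_\beta|$ grows at a fixed rate $0<\lambda_L<2\pi/\beta$, up to a fixed multiplicative constant, then the largest possible value of $t_c$ obeys

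$$
\lambda_L\,t_c=\big(2K+o(1)\big)\,\Sigma\qquad(\Sigma\to\infty). \tag{4}
$$

Each e-folding of coherent growth therefore costs an entropy $1/2K$. At $\lambda_L=2\pi/\beta$, by contrast, $t_c$ can be infinite at finite $\Sigma$.

We note that earlier general results mainly limit growth from above. Ref. [5] and its refinements by Kundu [8] concern the regularized correlation function. Tsuji, Shitara and Ueda [9] treat a family of regularizations, assuming that each grows exponentially. Ma, Li and Deng [10] prove logarithmic lower bounds on scrambling times in random models, and pass to unregularized commutators with a frequency cutoff, a device that we also use.

Two of our tools come from modular theory. The analytic continuation in Appendix A adapts an argument of Borchers and of Araki and Zsidó [11]. Our examples are finite-dimensional versions of the endomorphisms of Longo and Witten [12]. Infinite-dimensional algebras with related scattering matrices were constructed by Tanimoto [13] and, for gravitational scrambling, by Penington and Tabor [14].

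## I. Finite-Temperature Scrambling Profiles

From now on we choose units in which $\beta=2\pi$. The Lyapunov exponent then equals the dimensionless number $\varkappa=\beta\lambda_L/2\pi$, and maximal chaos means $\varkappa=1$. The letter $c$ denotes positive constants that may change from line to line.

### A. Correlation Functions in the Large-$N$ Limit

Consider a sequence of finite-dimensional systems $(H,V,W)$, indexed by $n$. The operators $V$ and $W$ are Hermitian, have uniformly bounded norms, and satisfy $\langle V^2\rangle=\langle W^2\rangle=1$. Choose reference times $\tau_n$, typically the scrambling times, and write $V_t=V(\tau_n+t)$. We make two assumptions.

1. **Relaxation.** For all fixed real $t,t'$, as $n\to\infty$,
$$
\langle WV_tV_{t'}W\rangle-\langle V_tV_{t'}\rangle\to0,\qquad
\langle V_tW^2V_{t'}\rangle-\langle V_tV_{t'}\rangle\to0 . \tag{5}
$$
2. **Finite entropy production.** $\Sigma\equiv\limsup_n2\pi\langle V[H,V]\rangle$ is finite.

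Both assumptions involve only real times. We call any pointwise subsequential limit

$$
s(t)=\lim\,\langle V_tWV_tW\rangle \tag{6}
$$

a *profile*. Such limits always exist, as shown in Appendix A. The profile is the limit of the matrix element $\langle\mathcal S\rangle$ of Ref. [4]. The quantities (1), evaluated at time $\tau_n+t$, converge to

$$
C=1-\operatorname{Re}s,\qquad D=i\operatorname{Im}s .
$$

The limit $n\to\infty$ is taken first, so the growth that precedes scrambling appears at $t\to-\infty$.

Call a function *Schur* if it is continuous and bounded by one on the strip $0\le\operatorname{Im}z\le\pi$, and analytic in its interior. Define

$$
\varphi^\sharp(z)=\overline{\varphi(\bar z+i\pi)},\qquad w_m(x)=\frac{m}{\pi\cosh mx}.
$$

Note that $w_m$ is a probability density.

**Theorem 1.** *(a) Every profile is the restriction of a Schur function to the real axis.*

*(b) Let $\varphi$ be a Schur function, let $m\ge4$ be an integer, and let $0<p,q\le1$. Then*

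$$
s(t)=1-p+\frac{p}{1+q}\int w_m(x)\,\big[\varphi(t+x)+q\,\varphi^\sharp(t+x)\big]\,dx \tag{7}
$$

*is a profile, with $V$ and $W$ Pauli operators on different qubits, and with*

$$
\Sigma\le p\log(1/q)+c_m , \tag{8}
$$

*where $c_m$ depends only on $m$.*

The two parts are proved in Appendices A and E. Taking $p=1$, $q\to0$ and $m\to\infty$ in (7) gives $s\to\varphi$, uniformly on bounded time intervals. Up to approximation, part (a) is therefore the only constraint on a profile.

The Hamiltonians in part (b) have the form

$$
H=|0\rangle\langle0|\otimes H_0+|1\rangle\langle1|\otimes(H_1+\Lambda). \tag{9}
$$

Here $H_0$ and $H_1$ are free-fermion Hamiltonians with the same spectrum, and $\Lambda$ is a large energy offset stored in an auxiliary register. The operator $W$ flips the control qubit, while $V$ is a single Majorana mode. Eq. (5) holds in these examples uniformly from the initial time up to $2\tau_n$, and factorization persists when the two $W$'s are separated in time. The energy deposited by $W$ diverges with $n$, as for the heavy operator in a shock-wave calculation.

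| Quantity | Constraint on every profile | What our examples attain |
|---|---|---|
| $\lvert 1-s\rvert$ as $t\to-\infty$, for $s\not\equiv1$ | not $o(e^{t})$ | order $e^{t}$ |
| $C$ as $t\to-\infty$, for $s\not\equiv1$ | not $o(e^{2t})$ | order $e^{2t}$ |
| $\lvert s\rvert$ as $t\to+\infty$, for $s\not\equiv0$ | not $O(\exp[-ce^{t}])$ | $\exp[-ce^{\varkappa t}]$ for any $0<\varkappa<1$ |
| $\varkappa t_c$ for $0<\varkappa<1$ | at most $(2K+o(1))\Sigma$ | $(2K-o(1))\Sigma$ |
| $t_c$ for $\varkappa=1$ | none | infinite, at finite $\Sigma$ |

**Table I.** Limits on scrambling profiles, in units $\beta=2\pi$. The first three constraints are proved in Appendix B. The last two rows are Theorem 3.

### B. Comparison with a Random Hamiltonian

For the Gaussian unitary ensemble and disjoint Pauli operators, Ref. [4] obtains the correlation function $f(\beta+it)f(it)^3/f(\beta)$, with $f(x)=I_1(2Jx)/Jx$. At $t=i\beta/2$ this equals $f(\beta/2)^4/f(\beta)$, which exceeds one at low temperature. That ensemble therefore lies outside our class. Ref. [4] checks relaxation at $t=t'$, whereas (5) also requires it at $t\ne t'$. Our results concern the general criterion (2) under this stronger notion of relaxation.

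Ref. [4] also proposes that energy conservation generically gives $C(\infty)-C(t)\sim t^{-\alpha}$ with $\alpha\ge2$. To see which tails are possible, fix $0<\varkappa<1$. Let $\Phi$ be analytic and bounded by one in the right half-plane, and real on the positive axis. Then

$$
s(t)=\Phi\big(e^{\varkappa(t-i\pi/2)}\big) \tag{10}
$$

is exactly a profile. Indeed, $s^\sharp=s$, and $s$ is bounded by one on a strip wider than ours. For large $m$, the function

$$
\varphi(z)=\tfrac12\big[s(z+i\pi/2m)+s(z-i\pi/2m)\big]
$$

is therefore Schur, with $\varphi^\sharp=\varphi$. With $p=q=1$, Eq. (7) is the Poisson formula for $s$ in the strip $|\operatorname{Im}z|\le\pi/2m$.

The choice $\Phi(y)=[1+\log(1+y)]^{-\alpha}$ gives a tail $t^{-\alpha}$ with any $\alpha>0$. The choice $\Phi(y)=e^{-y}$ gives

$$
|s(t)|=\exp\big[-\cos(\pi\varkappa/2)\,e^{\varkappa t}\big].
$$

These Hamiltonians are engineered, so they do not contradict a statement about generic systems. They do show that energy conservation and relaxation imply neither a power law nor $\alpha\ge2$.

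## II. Maximal Chaos from Coherence

We now impose the criterion (2) at all early times, without assuming that anything grows exponentially.

**Theorem 2.** *Let $s\not\equiv1$ be a profile with $C(t)\le K|D(t)|^2$ for all sufficiently negative $t$. Then exactly one of the following holds as $t\to-\infty$.*

*(i) $D(t)=i\,d_0\,e^{t}\,(1+o(1))$ for some real $d_0\ne0$.*

*(ii) $\int_{-\infty}^tC(x)\,dx\ge c/|t|$ for some $c>0$, where the integral may be infinite.*

*In particular, if $C(t)=o(t^{-2})$, then (i) holds and the Lyapunov exponent is maximal.*

The second alternative cannot be removed. Take $\varphi(z)=z/(z+i)$, $p=1$ and $q<1$ in (7). Then

$$
s(t)=1-\frac{1-q}{1+q}\,\frac it+O(t^{-2}),
$$

which satisfies (2), for some $K$, at all sufficiently negative times. The first alternative occurs in Sec. III B.

The proof is in Appendix C. It uses a dispersion relation to express the low-frequency part of $D$ through $C$. Coherence makes the high-frequency part a small fraction of $D$ itself. The result is a closed nonlinear inequality, whose solutions have only these two behaviors.

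## III. The Coherent Scrambling Time

### A. A Bound for an Arbitrary Profile

Fix $K>1/2$, $A>1$ and $0<\varkappa\le1$. We call an interval $I$ a *coherent window* if, for all $t,t'\in I$,

$$
C(t)\le K|D(t)|^2,\qquad
0<|D(t)|\,e^{-\varkappa t}\le A\,|D(t')|\,e^{-\varkappa t'} . \tag{11}
$$

The second condition says that $|D|$ grows at the rate $\varkappa$, up to a factor $A$. Nothing is assumed about $C$ or $D$ outside $I$. Let $t_c$ be the supremum of the lengths of coherent windows.

**Theorem 3.** *Let $\eta>0$. For $0<\varkappa<1$ there is a constant $c$, depending only on $\varkappa,K,A,\eta$, with the following properties.*

*(a) Every profile satisfies $\varkappa t_c\le(2K+\eta)\Sigma+c$.*

*(b) For every sufficiently large $\Sigma_0$, some profile has $\Sigma\le\Sigma_0$ and $\varkappa t_c\ge(2K-\eta)\Sigma_0-c$.*

*For $\varkappa=1$, some profile has $t_c=\infty$.*

Part (a) is proved in Appendix D. Its physical origin is detailed balance. A component of $V$ that deposits energy $\omega$ is accompanied by one that extracts $\omega$, with relative weight $e^{-\beta\omega}$. When $\varkappa<1$, the two cannot both scatter elastically. A coherent phase of size $|D|$ must therefore come from components with $\beta\omega\gtrsim\log(1/|D|)$. The criterion (2) forces these components to have total weight at least $1/2K$, which costs an entropy $\log(1/|D|)/2K$.

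### B. Hamiltonians that Attain the Bound

We now prove the rest of Theorem 3. In Theorem 1(b), take

$$
\varphi(z)=\exp\big(ie^{\varkappa z}\big),\qquad
\varphi^\sharp(z)=\exp\big[-(\sin\pi\varkappa+i\cos\pi\varkappa)\,e^{\varkappa z}\big]. \tag{12}
$$

This is a Schur function for $0<\varkappa\le1$. At $\varkappa=1$ it is the shock-wave phase [1]. Put $y=e^{\varkappa t}$ and $\xi_j=\int w_m(x)e^{j\varkappa x}dx$. These moments are finite for $j=1,2,3$, and tend to one as $m\to\infty$. Taylor expansion of (7) gives

$$
s(t)-1=\frac p{1+q}\Big[i\xi_1y-\tfrac12\xi_2y^2+O(y^3)+O(qy)\Big]. \tag{13}
$$

In the range $q/\epsilon\le y\le\epsilon$, both errors are $O(\epsilon y^2)$, and $q\le\epsilon^2$. Therefore

$$
|D|=p\,\xi_1\,y\,\big(1+O(\epsilon)\big),\qquad
\frac{C}{|D|^2}=\frac{\xi_2}{2p\,\xi_1^2}\,\big(1+O(\epsilon)\big). \tag{14}
$$

Choose $p\le1$ with $2K-\eta<1/p<2K$. Next choose $m$ with $\xi_2/(2p\xi_1^2)<K$. For a small enough $\epsilon$, independent of $q$, the range above is then a coherent window, so

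$$
\varkappa t_c\ge\log(1/q)-2\log(1/\epsilon).
$$

Setting $p\log(1/q)+c_m=\Sigma_0$ and using (8) proves part (b).

When $\varkappa=1$ we have $\varphi^\sharp=\varphi$. With $p=q=1$, Eq. (7) gives $s-1=i\xi_1y-\frac12\xi_2y^2+O(y^3)$. Eq. (14) then holds for all $y\le\epsilon$, so $t_c=\infty$ for large $m$, while $\Sigma\le c_m$. ∎

It is instructive to compare this example with the single-mode ansatz. For $\varkappa<1$, the term of first order in $y$ gives

$$
\lim_{t\to-\infty}\frac{C}{|D|}=\frac{q\sin\pi\varkappa}{1-q\cos\pi\varkappa}. \tag{15}
$$

At $q=1$ this is $\cot(\pi\varkappa/2)$, the value implied by that ansatz [3, 6]. For $q<1$ there is a second mode with the same exponent, which is odd under $\sharp$ and cancels most of the inelastic term. A similar cancellation is familiar from exchange-degenerate Regge poles.

The sharpness of (4) refers to our full class, in which the energy of $W$ is unrestricted. We have not determined the best constant when both probes have comparable energies.

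## Appendix A: Analytic Continuation of the Profile

We write inner products as $(\cdot,\cdot)$, antilinear in the first entry. Let $\rho$ be the thermal state and $\Omega=\rho^{1/2}$, so that $\langle X^\dagger Y\rangle=(X\Omega,Y\Omega)$ in the Hilbert–Schmidt inner product.

**The spectral measure.** Decompose $V_0=\sum_\omega V^\omega$, with $[H,V^\omega]=\omega V^\omega$. Define

$$
V[f]=\sum_\omega f(\omega)V^\omega,\qquad e_z(\omega)=e^{-i\omega z},\qquad f^*(\omega)=\overline{f(-\omega)} .
$$

Then $V_t=V[e_t]$, $V[f]^\dagger=V[f^*]$ and $V[f]\rho=\rho V[e^{2\pi\omega}f]$.

There is a probability measure $\mu_n$ with $\langle V[f]^\dagger V[f']\rangle=\int\bar ff'\,d\mu_n$. It obeys detailed balance, $d\mu_n(-\omega)=e^{-2\pi\omega}d\mu_n(\omega)$. Hence

$$
2\pi\langle V[H,V]\rangle=\int2\pi|\omega|\tanh(\pi|\omega|)\,d\mu_n .
$$

Since $x\tanh(x/2)\ge x-1$ for $x\ge0$, the measures $\mu_n$ are tight. Along a subsequence they converge weakly to a probability measure $\mu$, which obeys detailed balance and

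$$
\int2\pi|\omega|\,d\mu\le\Sigma+1 . \tag{A1}
$$

By detailed balance, $\Theta f=e^{-\pi\omega}f^*$ is an antiunitary involution of $L^2(\mu)$.

**The scattering operator.** Let

$$
F_n(t,t')=\langle V_tWV_{t'}W\rangle=(WV_t\Omega,\;V_{t'}W\Omega).
$$

If $f$ is a finite linear combination of the $e_t$ with real $t$, then (5) shows that $\|WV[f]\Omega\|$ and $\|V[f]W\Omega\|$ both tend to $\|f\|$, the norm in $L^2(\mu)$. In particular,

$$
\limsup_n|F_n(t,t')-F_n(r,r')|\le\|e_t-e_r\|+\|e_{t'}-e_{r'}\| .
$$

A subsequence that converges at rational arguments thus converges everywhere, to a uniformly continuous function $F$. The $e_t$ span a dense subspace. By the Cauchy–Schwarz inequality, there is then an operator $\mathcal S$ on $L^2(\mu)$ with

$$
\|\mathcal S\|\le1,\qquad F(t,t')=(e_t,\mathcal Se_{t'}) .
$$

**Continuation.** Let $\mathcal G$ be the span of the functions $e^{-a\omega^2+b\omega}$ with $a>0$ and $b\in\mathbb C$. It is dense in $L^2(\mu)$. Each $f\in\mathcal G$ can be written as $\int k(y)e_y\,dy$, with a kernel $k$ of Gaussian decay.

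The $F_n$ are uniformly bounded, so dominated convergence gives $(f,\mathcal Sf')=\lim\langle V[f]^\dagger WV[f']W\rangle$ on $\mathcal G$. Take the complex conjugate of this expression, and move $V[f]$ around the trace. The result is

$$
\overline{(f,\mathcal Sf')}=(e^{-2\pi\omega}f^*,\;\mathcal Sf'^*) . \tag{A2}
$$

For $f,f'\in\mathcal G$, define $(f,\mathcal S(z)f')=(e_{\bar z}f,\mathcal Se_zf')$. This function is entire and bounded on the strip. By (A2),

$$
(f,\mathcal S(t+i\pi)f')=\overline{(\Theta f,\mathcal S(t)\Theta f')} . \tag{A3}
$$

Its modulus is thus at most $\|f\|\|f'\|$ on both edges, and hence on the whole strip by the three-lines theorem. By density, $\mathcal S(z)$ is a contraction whose matrix elements are all continuous on the strip and analytic inside, and (A3) holds on all of $L^2(\mu)$. The function $s(z)=(1,\mathcal S(z)1)$ proves Theorem 1(a). ∎

**Consequences.** Put

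$$
B(z)=1-\mathcal S(z),\qquad g=1-s,\qquad Q_z(f)=\operatorname{Re}(f,B(z)f).
$$

Since $\mathcal S(z)$ is a contraction, $Q_z$ is a nonnegative quadratic form, and

$$
\|B(z)f\|^2\le2Q_z(f),\qquad\|B(z)^\dagger f\|^2\le2Q_z(f). \tag{A4}
$$

For real $t$ and $y$ we have $Q_t(e_y)=C(t+y)$. In particular $|g|^2\le2C$ on the real axis. If $f=\int k(y)e_y\,dy$ with $k$ integrable, the triangle inequality and (A3) give

$$
Q_t(f)^{1/2}\le\int|k(y)|\,C(t+y)^{1/2}dy,\qquad Q_{t+i\pi}(f)=Q_t(\Theta f). \tag{A5}
$$

## Appendix B: Estimates for Analytic Functions on the Strip

Let $u$ be bounded and continuous on the strip, and analytic inside. Write $u_0(x)=\operatorname{Re}u(x)$ and $u_1(x)=\operatorname{Re}u(x+i\pi)$. The Schwarz integral formula for the half-plane [15], in the variable $e^z$, reads

$$
u(z)=ic_0+\frac1{\pi i}\int\left\{u_0(x)\left[\frac1{1-e^{z-x}}-\theta(x)\right]-u_1(x)\left[\frac1{1+e^{z-x}}-\theta(x)\right]\right\}dx . \tag{B1}
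$$

Here $c_0$ is real and $\theta$ is the unit step function. On the midline, its real part is the Poisson formula

$$
\operatorname{Re}u(t+i\pi/2)=\int\frac{u_0(x)+u_1(x)}{2\pi\cosh(x-t)}\,dx . \tag{B2}
$$

**Lemma 1.** *There is an absolute constant $c$ such that every profile obeys*

$$
\int\frac{Q_x(1)+Q_{x+i\pi}(1)}{\cosh(x-t)}\,dx\le c\max_{|x-t|\le1}|g(x)| .
$$

*Proof.* Let $\epsilon>0$ and $u=(g+\epsilon)^{-1/2}$. Since $\operatorname{Re}g\ge0$, we have $\operatorname{Re}u\ge|u|/\sqrt2$. Keeping only the part $|x-t|\le1$ of the lower edge in (B2) gives

$$
|g(t+i\pi/2)+\epsilon|\le c\max_{|x-t|\le1}|g(x)+\epsilon| .
$$

Let $\epsilon\to0$, and apply (B2) to $g$. ∎

If $s\not\equiv1$, then $Q_x(1)=C(x)$ does not vanish identically. Lemma 1 then gives

$$
\max_{|x-t|\le1}|g(x)|\ge c\,e^{t}\qquad(t\le0). \tag{B3}
$$

Together with $|g|^2\le2C$, this proves the first two constraints in Table I.

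For the third, we use the fact that the logarithm of the boundary modulus of a nonzero bounded analytic function is integrable against harmonic measure [15]. Thus $\int\log|s(t)|\,dt/\cosh t>-\infty$ when $s\not\equiv0$. This excludes $|s(t)|=O(\exp[-ce^t])$.

**Lemma 2.** *Suppose that $u\to0$ along both edges as $x\to-\infty$, and that $u_0,u_1$ are integrable on $(-\infty,0]$. Then*

$$
u(t+i\pi/2)=\frac1\pi\int\left[\frac{u_0(x)}{e^{x-t}-i}+\frac{u_1(x)}{e^{x-t}+i}\right]dx .
$$

*Proof.* Integrability allows us to replace $\theta$ by $1$ in (B1), after changing $c_0$. This gives the formula up to an additive constant. As $t\to-\infty$, the integral vanishes by dominated convergence. The left side vanishes by (B2), applied to $u$ and $iu$. The constant is therefore zero. ∎

**Lemma 3.** *Let $\ell\ge1$. Let $\nu$ be smooth and compactly supported, with $\int\nu(y)e^{jy}dy=0$ for all integers $|j|<\ell$. Then*

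$$
\left|\int u(y)\nu(y)\,dy\right|\le c_\nu\int\big(|u_0(x)|+|u_1(x)|\big)\,e^{-\ell|x|}dx .
$$

*Proof.* Set $z=y+i\sigma$ in (B1), with $0<\sigma\le1$, and integrate against $\nu$. The terms containing $c_0$ and $\theta$ vanish, since $\int\nu=0$. The remaining kernels are

$$
\int\frac{\nu(y)\,dy}{1\pm e^{y+i\sigma-x}} .
$$

For $x$ in a bounded set they are bounded uniformly in $\sigma$, because one integration by parts leaves only a logarithmic singularity. For large $|x|$, expand in a geometric series. The terms of order below $\ell$ integrate to zero, leaving $O(e^{-\ell|x|})$. Now let $\sigma\to0$. ∎

## Appendix C: Proof of Theorem 2

Shift time so that $C\le K|D|^2$ for $t\le0$. We may assume that $\int_{-\infty}^0C<\infty$, since otherwise (ii) holds. By uniform continuity, $C(t)\to0$ as $t\to-\infty$. Define

$$
M_1(t)=\int_{-\infty}^tC(x)\,dx,\qquad M_2(t)=\int_t^\infty e^{t-x}C(x)\,dx,\qquad M=M_1+M_2 .
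$$

The function $M(t)=\int\min(1,e^{t-x})C(x)\,dx$ is positive and nondecreasing, and tends to zero at $-\infty$. It obeys $M(t+y)\le e^{|y|}M(t)$.

**Low frequencies.** Let $f\in\mathcal G$. By (A5) and the Cauchy–Schwarz inequality, both $Q_x(f)$ and $Q_{x+i\pi}(f)$ are bounded by convolutions of $C$ with kernels of Gaussian decay. Together with (A4), this shows that Lemma 2 applies to $u(z)=(f,B(z)f)$. It gives $|u(t+i\pi/2)|\le c_fM(t)$.

By polarization, the same bound holds for matrix elements between two different elements of $\mathcal G$. Since

$$
(f,B(t)f)=\big(e^{\pi\omega/2}f,\;B(t+i\pi/2)\,e^{-\pi\omega/2}f\big),
$$

we obtain

$$
|(f,B(t)f)|\le c_f\,M(t). \tag{C1}
$$

If in addition $\int e^{-x}C(x)\,dx<\infty$, the same steps and dominated convergence in Lemma 2 show that

$$
e^{-t}(f,B(t)f)\ \text{ has a finite limit as }t\to-\infty . \tag{C2}
$$

**High frequencies.** Take $f=e^{-a\omega^2}$, whose kernel $k$ is an even probability density. As $a\to0$ we have $\delta\equiv\|1-f\|\to0$, and eventually $\int k(y)e^{|y|}dy\le2$. Write

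$$
g-(f,Bf)=(1-f,B1)+(B^\dagger f,1-f).
$$

Eqs. (A4) and (A5) give

$$
|g(t)-(f,B(t)f)|\le\sqrt2\,\delta\,\big(\sqrt C+k*\sqrt C\big)(t). \tag{C3}
$$

Fix $a$ so small that also $\sqrt{2K}\,\delta\le1/5$. For $t\le0$ we have $\sqrt C\le\sqrt K|g|$, so (C1) and (C3) imply

$$
\sqrt C\le cM+\tfrac14\,k*\sqrt C .
$$

After increasing $c$, this holds for $t>0$ too, because there $C\le2$ and $M\ge M(0)>0$. We iterate the inequality, using $k*M\le2M$ and the boundedness of $C$. This gives a constant $c_1$ with

$$
C(t)\le c_1M(t)^2\qquad\text{for all }t. \tag{C4}
$$

**The two alternatives.** We have $M_1'=C$ and $M_2'=M_2-C$. For all sufficiently negative $t$, $0<M_2<1/(8c_1)$. At any such time with $M_1=M_2$, Eq. (C4) gives

$$
(M_2-M_1)'\ge M_2-8c_1M_2^2>0 .
$$

Hence $M_2-M_1$ has at most one zero in this range, and has a fixed sign on some half-line $t\le t_2$ within it.

If $M_1>M_2$ there, then $M_1'\le4c_1M_1^2$. Integration gives

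$$
\frac1{M_1(t)}\le\frac1{M_1(t_2)}+4c_1(t_2-t),
$$

which is alternative (ii).

If $M_1<M_2$ there, then $M_2'\ge M_2-4c_1M_2^2$. The positive function $e^t(1/M_2-4c_1)$ is therefore nonincreasing, so $M_2=O(e^t)$. By (C4), $C(t)\le ce^{2t}$ for all real $t$.

In this case (C2) applies. Moreover, the right side of (C3) is at most $c\,\delta e^t$, with $c$ independent of small $a$. Letting $a\to0$ shows that $e^{-t}g(t)$ converges as $t\to-\infty$. The limit is purely imaginary because $C=O(e^{2t})$, and is nonzero by (B3). This is alternative (i). Finally, (i) and the criterion give $C=O(e^{2t})$, which excludes (ii). ∎

## Appendix D: Proof of Theorem 3(a)

In this appendix, constants depend only on $\varkappa,K,A,\eta$. In particular, they do not depend on the profile or on $\Sigma$. Put $K'=2K+\eta/2$. Choose an integer $\ell\ge3$ and numbers $R>1$ and $0<\epsilon<1$ such that

$$
K'\Big(1+\frac1{\ell-1}\Big)\le2K+\eta,\qquad
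\frac{2K}{K'}+\frac{2K}{R^2}\le(1-\epsilon)^2 .
$$

**A frequency cutoff.** Define $E$ by

$$
2\pi E=K'(\Sigma+1)+2\pi R .
$$

Let $f$ be the convolution of the indicator function of $[-E,E]$ with the standard Gaussian density. Then $0\le f\le1$, and $1-f\le R^{-2}$ for $|\omega|\le E-R$. By (A1), the remaining frequencies have $\mu$-measure at most $1/K'$. Hence

$$
\sqrt{2K}\,\|1-f\|\le1-\epsilon . \tag{D1}
$$

The kernel of $f$ is $k(y)=e^{-y^2/2}\sin(Ey)/(\pi y)$. A contour shift shows that the kernel of $\Theta f=e^{-\pi\omega}f$ is $k(y+i\pi)$. Both kernels are bounded by $ce^{\pi E}e^{-y^2/2}$. Thus (A5) gives

$$
Q_x(f)+Q_{x+i\pi}(f)\le c\,e^{2\pi E}\int e^{-y^2/2}\,C(x+y)\,dy . \tag{D2}
$$

We will apply Lemma 3 to

$$
u(z)=\tfrac12\big[(f,B(z)1)+(1,B(z)f)\big].
$$

The Cauchy–Schwarz inequality for $Q_z$, and Eq. (A4), give respectively

$$
|\operatorname{Re}u(z)|\le\sqrt{Q_z(f)\,Q_z(1)},\qquad
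|u(t)-g(t)|\le\|1-f\|\sqrt{2C(t)} . \tag{D3}
$$

**A test function.** Take a smooth, compactly supported $\nu_0\ge0$ with $\int\nu_0(y)e^{\varkappa y}dy=1$. Let $T$ be the translation $T\nu(y)=\nu(y-b)$, and set

$$
\nu=\prod_{j=1}^{\ell-1}\big(1-e^{-jb}\,T\big)\;\prod_{j=0}^{\ell-1}\big(1-e^{-jb}\,T^{-1}\big)\,\nu_0 .
$$

Each factor removes one exponential moment, so $\nu$ satisfies the hypothesis of Lemma 3.

In the norm $\int|\cdot|\,e^{\varkappa y}dy$, the operator $e^{-jb}T^{\pm1}$ has norm $e^{(\pm\varkappa-j)b}$. Because $0<\varkappa<1$, all the norms that occur tend to zero as $b\to\infty$. This is the only step that excludes maximal chaos. Fix $b$ so that

$$
\int|\nu-\nu_0|\,e^{\varkappa y}dy\le\frac{\epsilon}{4A^2}. \tag{D4}
$$

Let $r_0\ge1$ be such that $[-r_0,r_0]$ contains the supports of $\nu$ and $\nu_0$.

**A lower bound on the phase.** Suppose that a coherent window $I$ contains $[-r,r]$, with $r\ge r_0$. Put $d=|D(0)|$, so that

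$$
A^{-1}d\,e^{\varkappa t}\le|D(t)|\le A\,d\,e^{\varkappa t}\qquad(t\in I).
$$

By (D1) and (D3), $|u-g|\le(1-\epsilon)|D|$ on $I$. The function $\operatorname{Im}g$ has modulus $|D|$, and has a fixed sign on $I$ by continuity. So $\operatorname{Im}u$ has the same sign, and $\epsilon|D|\le|\operatorname{Im}u|\le2|D|$. Using (D4),

$$
\left|\int u\,\nu\right|\ge\frac{\epsilon d}A-2Ad\cdot\frac{\epsilon}{4A^2}=\frac{\epsilon d}{2A}. \tag{D5}
$$

We next bound the same integral from above. Since $|D|\le1$, we have $|g|\le(K+1)|D|$ on $I$. Lemma 1 at $t=0$ therefore gives

$$
\int\big[Q_x(1)+Q_{x+i\pi}(1)\big]e^{-|x|}dx\le c\,d . \tag{D6}
$$

Using coherence for $|x|\le r$, and (D6) for $|x|>r$, we find

$$
\int C(x)\,e^{-\ell|x|}dx\le c\,d\,\big(d+e^{-(\ell-1)r}\big). \tag{D7}
$$

Lemma 3, the first inequality of (D3), and the Cauchy–Schwarz inequality give

$$
\left|\int u\,\nu\right|^2\le c\int\big[Q_x(f)+Q_{x+i\pi}(f)\big]e^{-\ell|x|}dx\;\int\big[Q_x(1)+Q_{x+i\pi}(1)\big]e^{-|x|}dx .
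$$

By (D2), (D7) and (D6), the right side is at most $c\,e^{2\pi E}d^2(d+e^{-(\ell-1)r})$. Comparison with (D5) yields

$$
1\le c_2\,e^{2\pi E}\big(d+e^{-(\ell-1)r}\big), \tag{D8}
$$

with a constant $c_2\ge1$ that does not depend on $r$.

**The length of the window.** Now fix

$$
r=r_0+\frac{2\pi E+\log2c_2}{\ell-1}.
$$

A window shorter than $2r$ already obeys the claimed bound, since $2r\le2\pi E+c$. Any other compact window can be written, after a shift of time, as $[-r,t_+]$ with $t_+\ge r$.

Eq. (D8) then gives $d\ge e^{-2\pi E}/(2c_2)$. On the other hand, $1\ge|D(t_+)|\ge A^{-1}de^{\varkappa t_+}$, so $\varkappa t_+\le2\pi E+c$. We conclude that

$$
\varkappa\,(t_++r)\le2\pi E\Big(1+\frac1{\ell-1}\Big)+c\le(2K+\eta)\,\Sigma+c .
$$

This proves Theorem 3(a). ∎

## Appendix E: Construction of the Hamiltonians

We prove Theorem 1(b) by building one finite system for each small $\epsilon>0$.

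**One-particle states.** Let $h$ be multiplication by $\omega$ on $L^2(\mathbb R,d\omega)$, and let $n_F=(1+e^{2\pi h})^{-1}$. The Hardy space of the strip consists of the analytic functions whose $L^2$ norms on horizontal lines are bounded. By the Paley–Wiener theorem [16], these are exactly the Fourier transforms of functions $\hat\psi$ with $\int(1+e^{-2\pi\omega})|\hat\psi|^2d\omega<\infty$. The map

$$
f\mapsto\psi(z)=\frac1{\sqrt{2\pi}}\int e^{i\omega z}\sqrt{1-n_F(\omega)}\,f(\omega)\,d\omega
$$

therefore identifies $L^2(\mathbb R)$ with this Hardy space. Under the identification, $(f,(1-n_F)f')$ is the $L^2$ inner product on the lower edge, and $(f,n_Ff')$ is the one on the upper edge. The evolution $e^{-iht}$ sends $\psi(z)$ to $\psi(z-t)$.

Let $a^\dagger(f)$ create a fermion in the mode $f$, and put $\gamma(f)=a^\dagger(f)+a(f)$. The thermal two-point function of these Majorana operators is

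$$
\Gamma(f,f')=(f,(1-n_F)f')+(f',n_Ff). \tag{E1}
$$

It satisfies $|\Gamma(f,f')|\le\|f\|\|f'\|$ and $\operatorname{Re}\Gamma(f,f')=\operatorname{Re}(f,f')$.

**Wave packets.** Let $\mathcal P_m$ be the monic polynomial whose roots are the $m$ solutions of $\zeta^{2m}=-1$ in the lower half-plane. This is a rotated Butterworth polynomial, with $|\mathcal P_m(\zeta)|^2=1+\zeta^{2m}$ for real $\zeta$. Define the unit vector

$$
\psi_q(z)\propto q^{-iz/2\pi}\,\frac{e^{mz/2}}{\mathcal P_m(e^z)} .
$$

Its squared modulus is $w_m(x)/(1+q)$ on the lower edge, and $q\,w_m(x)/(1+q)$ on the upper edge.

The logarithmic derivative of $e^{mz/2}/\mathcal P_m(e^z)$ is bounded on the strip. Since $h$ acts as $-i\partial_z$, it follows that

$$
2\pi\big(\psi_q,\;h(1-2n_F)\psi_q\big)\le\frac{1-q}{1+q}\log(1/q)+c_m . \tag{E2}
$$

We use three copies of the one-particle space, and set

$$
v=\big(\sqrt p\,\psi_q,\;0,\;\sqrt{1-p}\,\psi_1\big),\qquad v_t=e^{-iht}v .
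$$

**A map that preserves the thermal two-point function.** Define

$$
\varphi_\epsilon(z)=\cos^2(\pi\epsilon/2)\;\frac{\varphi(z)+\epsilon e^{-\epsilon z}}{1+\epsilon e^{-\epsilon z}} .
$$

If $|\arg\zeta|\le\pi\epsilon$, then $|1+\zeta|\ge(1+|\zeta|)\cos(\pi\epsilon/2)$. Hence $|\varphi_\epsilon|\le\cos(\pi\epsilon/2)<1$ on the strip. Also, $\varphi_\epsilon\to\varphi$ pointwise as $\epsilon\to0$. For fixed $\epsilon$, $\varphi_\epsilon\to\cos^2(\pi\epsilon/2)$ as $\operatorname{Re}z\to-\infty$.

Let $\chi$ be the exponential of an analytic function whose real part is the Poisson integral of the bounded edge data $\frac12\log(1-|\varphi_\epsilon|^2)$. Then $\chi$ is bounded, and $|\varphi_\epsilon|^2+|\chi|^2=1$ almost everywhere on both edges. In the Hardy representation, define

$$
L(f_1,f_2,f_3)=(\varphi_\epsilon f_1,\;\chi f_1,\;f_3).
$$

Let $\Pi$ project onto the first and third copies. On the range of $\Pi$, the map $L$ preserves the inner product on each edge separately. Thus $L^\dagger L=\Pi$, and (E1) gives

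$$
\Gamma(Lv_t,Lv_{t'})=\Gamma(v_t,v_{t'}),\qquad\Gamma(v_t,Lv_t)=s_\epsilon(t), \tag{E3}
$$

where $s_\epsilon$ is given by (7) with $\varphi_\epsilon$ in place of $\varphi$.

As $t\to-\infty$,

$$
\|Lv_t-v_t\|^2=2-2\operatorname{Re}s_\epsilon(t)\to2p\sin^2(\pi\epsilon/2).
$$

We may therefore fix $\tau\ge1/\epsilon$ with $\|Lv_{-\tau}-v_{-\tau}\|\le3\epsilon$.

**Reduction to finitely many modes.** Let $h_j$ be multiplication by $\lfloor j\omega\rfloor/j$. Let $P_j$ project onto the functions supported in $[-j,j)$ that are constant on each level set of $h_j$. Then $P_j$ has finite rank, commutes with $h_j$, and tends strongly to the identity.

Write the polar decomposition $P_jLP_j=U_j|P_jLP_j|$, with $U_j$ unitary on the range of $P_j$. Since $|P_jLP_j|\to\Pi$ strongly, $U_jP_jf\to Lf$ for every $f$ in the range of $\Pi$. Put

$$
\tilde v_t=e^{-ih_jt}P_jv/\|P_jv\| .
$$

As $j\to\infty$, we have $\tilde v_t\to v_t$ and $U_j\tilde v_t\to Lv_t$, uniformly for $|t|\le\tau$.

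The function $\omega(1-2n_F)=\omega\tanh\pi\omega$ is nonnegative and Lipschitz. By (E2), we can therefore fix $j\ge1/\epsilon$ so large that these approximation errors are at most $\epsilon$, and

$$
2\pi\big(\tilde v_0,\;h_j\tanh(\pi h_j)\,\tilde v_0\big)\le p\log(1/q)+c_m+\epsilon . \tag{E4}
$$

The unit vectors $U_j\tilde v_{-\tau}$ and $\tilde v_{-\tau}$ are $O(\epsilon)$ apart. Composing $U_j$ with a unitary that is $O(\epsilon)$-close to the identity gives a unitary $U$ with

$$
U\tilde v_{-\tau}=\tilde v_{-\tau},\qquad\|U\tilde v_t-Lv_t\|=O(\epsilon)\quad(|t|\le\tau). \tag{E5}
$$

**The many-body system.** On the fermionic Fock space over the range of $P_j$, let $H_0$ and $H_1$ be the second quantizations of $h_j$ and $Uh_jU^\dagger$. Define $H$ by (9), with any $\Lambda\ge1/\epsilon$ on the auxiliary register. Let $W$ be the Pauli $X$ operator of the control qubit, and let $V=\gamma(\tilde v_{-\tau})$. In a Jordan–Wigner representation whose first mode is $\tilde v_{-\tau}$, the operator $V$ is the Pauli $X$ of another qubit.

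With reference time $\tau$, the first equation of (E5) gives

$$
V_t=|0\rangle\langle0|\otimes\gamma(\tilde v_t)+|1\rangle\langle1|\otimes\gamma(U\tilde v_t).
$$

Conjugation by $W$ exchanges the two Majorana operators in this expression. Since $H_0$ and $H_1$ have the same spectrum, the sector $|1\rangle$ has thermal weight at most $e^{-2\pi/\epsilon}$. From (E3) and (E5), uniformly for $|t|,|t'|\le\tau$,

$$
\begin{aligned}
\langle V_tV_{t'}\rangle&=\Gamma(v_t,v_{t'})+O(\epsilon),\\
\langle WV_tV_{t'}W\rangle&=\Gamma(v_t,v_{t'})+O(\epsilon),\\
\langle V_tWV_tW\rangle&=s_\epsilon(t)+O(\epsilon).
\end{aligned}\tag{E6}
$$

The second condition in (5) is exact, because $W^2=1$. The value of $2\pi\langle V[H,V]\rangle$ is the same in the two sectors, and equals the left side of (E4). Letting $\epsilon\to0$ proves (5), (7) and (8). ∎

**Separating the two $W$'s.** Finally, we verify the additional factorization stated below Eq. (9). Give $\Lambda$ the eigenvalues $1/\epsilon+l/\tau$, for $0\le l<N_R$. The term $|1\rangle\langle1|\otimes\Lambda$ commutes with $V$ and with the rest of the Hamiltonian, which we call $H'$.

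Consider a correlation function in the sector $|0\rangle$ that contains $W(y)$ to the left of $W(y')$. It equals the same function computed with $H'$, multiplied by

$$
Z_R(y-y')=N_R^{-1}\operatorname{Tr}e^{i\Lambda(y-y')} .
$$

For large $N_R$, this factor has modulus at most $\epsilon$ whenever $\epsilon/\|H'\|\le|y-y'|\le\tau$. At smaller separations, we may replace $y'$ by $y$ in the $H'$ correlation function at a cost $O(\epsilon)$, and then use stationarity and (E6).

At fixed $t,t',y,y'$, each of the orderings $WVVW$, $VWWV$, $VVWW$ and $WWVV$ therefore equals $Z_R\langle V_tV_{t'}\rangle+O(\epsilon)$. The same argument gives $\langle W(y)W(y')\rangle=Z_R+O(\epsilon)$, so all four orderings factorize.
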